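# Critical Growth of the Hamiltonian for Existence in Problems of Bolza

Claude

*Autonomous unpublished manuscript*

Rockafellar's existence theory for problems of Bolza allows merely measurable dependence on time, but requires a Hamiltonian that is nowhere $+\infty$. We study how far this requirement can be relaxed when the Lagrangian is convex in the velocity and the Hamiltonian stays within an $\mathscr L^q$ function of time of a fixed convex function $h$. For $q=1$ it cannot be relaxed at all. For $q>1$, the function $h$ may be finite only on a bounded open convex subset of $R^n$, provided that it grows at the boundary at least like $(\text{distance})^{-\gamma}$ with
$$\gamma>\max_{0\le z\le1}\,(q'z-z^n),\qquad 1/q+1/q'=1.$$
Every uniformly bounded minimizing sequence then has a subsequence converging to a solution.

Examples on the cube show that this bound cannot be lowered. The critical exponent is also found for the $\ell^r$ balls, $2\le r<\infty$. For bounded perturbations in the plane it is $1/4$ for the square and $1/8$ for the disc. At these two values, existence can fail even when the perturbation is a continuous potential.

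## 1. Introduction

Let $\mathscr A$ be the Banach space of absolutely continuous arcs $x:[0,1]\to R^n$. We ask when the functional
$$\Phi(x)=\int_0^1L(t,x(t),\dot x(t))\,dt+l(x(0),x(1))$$
attains its infimum on $\mathscr A$. As in Rockafellar [1], the functions $L$ and $l$ take values in $R\cup\{+\infty\}$. We assume that $L$ is $\mathscr L\times\mathscr B$-measurable, lower semicontinuous in $(x,v)$ and convex in $v$, and that $l$ is lower semicontinuous and not identically $+\infty$. The Hamiltonian is
$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\}.$$

Existence Theorem 1 of [1] produces a solution from any uniformly bounded minimizing sequence. Its hypothesis is the *basic growth condition*, which goes back to Olech [2]: for each $p$ and each bounded set of states, $H(t,x,p)$ has a summable majorant depending only on $t$. No continuity in $t$ is needed, but Lagrangians of linear growth are excluded.

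Linear growth is admitted by Clarke [3], Cellina, Treu and Zagatti [4], and Crasta and Malusa [5], and in the more recent work of Mariconda [6] and Bettiol and Mariconda [7]. These results rest on the Du Bois-Reymond condition or on reparametrization, and they assume autonomy or a Lipschitz-type condition in $t$. For integrands independent of $x$ there is a complete theory, described by Ioffe [8]. For elliptic integrands independent of $x$ and Hölder continuous in $t$, Fußangel, Priyasad and Stephan [9] give a regularity theorem and an example with a jump.

Our aim is to admit linear growth while keeping the rough dependence on $(t,x)$ allowed in [1]. In return, we bound $H$ from both sides, within an $\mathscr L^q$ function of $t$ of a convex function $h(p)$. The rate of blow-up of $h$ that forces existence turns out to depend on $q$, on the dimension, and on the curvature of the domain of $h$. Section 4 proves existence above an explicit exponent. Section 5 shows that this exponent is exact for the $\ell^r$ balls, $2\le r\le\infty$. It also shows that, for $n\ge2$, the Lipschitz condition in the existence theorem of [5] cannot be replaced by a Hölder condition of any exponent less than one.

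For $q=\infty$ and the cube in $R^{m+1}$, the critical exponent is $m/(m+1)^{(m+1)/m}$. This is the reciprocal of the optimal ratio found by Bernstein, Perkins, Zilberstein and Finkelstein [10] for scheduling computations on $m$ processors. Their cyclic exponential schedule is the pattern for our example, and the last step of Proposition 2 parallels their lower bound. The device of confining competitors by a potential well along a prescribed arc is used by Gratwick and Preiss [11]. The main new ingredient is a determinant estimate, which shows that no convex function does better than the cyclic pattern.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 2. Barriers and the Basic Growth Condition

Let $h$ be a lower semicontinuous proper convex function on $R^n$. Let $f$ be its conjugate, $P$ its effective domain, and $\sigma$ the support function of $P$. Then $\sigma$ is the recession function of $f$ [12, Theorem 13.3]. We write
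$$D(v,p)=f(v)+h(p)-p\cdot v\ge0 .$$

We shall say that $H$ is *within $\mathscr L^q$ of $h$* if, for each bounded $S\subset R^n$, there is a finite nonnegative $\phi\in\mathscr L^q$ such that
$$h(p)-\phi(t)\le H(t,x,p)\le h(p)+\phi(t)\qquad\text{for all }t,\ p,\text{ and }x\in S.$$
By conjugacy this is the same as
$$f(v)-\phi(t)\le L(t,x,v)\le f(v)+\phi(t)\qquad\text{for all }t,\ v,\text{ and }x\in S.\tag{1}$$
If $h$ is finite everywhere, the basic growth condition follows. For $q=1$, no other $h$ guarantees existence.

**Proposition 1.** *Suppose $P\ne R^n$. Then there is a fixed endpoint problem, with $H$ within $\mathscr L^1$ of $h$, which has a finite infimum and a uniformly bounded minimizing sequence but no solution.*

*Proof.* Choose $e\ne0$ with $\sigma(e)<\infty$, and $w$ with $f(w)<\infty$. The function
$$\psi(\tau)=\sigma(e)-\tau[f(w+e/\tau)-f(w)],\qquad\tau>0,$$
is finite, concave and nondecreasing, and $\psi(0+)=0$. Hence $\phi=1+\psi'$ is summable on $[0,1]$. Let $L(t,x,v)$ be $f(v)$ if $x=e+tw$, and $f(v)+\phi(t)$ otherwise. Prescribe $x(0)=0$ and $x(1)=e+w$.

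An admissible arc first meets $e+tw$ at some time $\tau>0$. Jensen's inequality on $[0,\tau]$ and $[\tau,1]$ gives
$$\Phi(x)\ge\tau f(w+e/\tau)+(1-\tau)f(w)+\tau+\psi(\tau)=f(w)+\sigma(e)+\tau .$$
Equality holds for the arc that is affine on both intervals. The infimum is therefore $f(w)+\sigma(e)$, and it is not attained. ∎

From now on $P$ is nonempty, bounded and open, and $\delta(p)$ is the distance from $p\in P$ to the boundary. For $\gamma>0$, we call $h$ a *barrier of order $\gamma$* on $P$ if
$$h(p)\ge c\,\delta(p)^{-\gamma}-C\qquad\text{for all }p\in P.$$
This is equivalent to
$$f(v)\le\sigma(v)-c|v|^{\gamma/(1+\gamma)}+C\qquad\text{for all }v.\tag{2}$$
The equivalence follows by taking conjugates and using $\delta(p)=\min_{|e|=1}[\sigma(e)-p\cdot e]$.

We say that $P$ has *cap exponent* $\theta\in[0,1)$ if
$$\operatorname{diam}\{p\in P\mid\sigma(e)-p\cdot e\le d\}\le Cd^{\theta}\qquad\text{for all }|e|=1,\ d>0.$$
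Every $P$ has cap exponent $0$. The open unit ball $B_r$ of the $\ell^r$ norm, $2\le r\le\infty$, has cap exponent $1/r$. For finite $r$ this follows from Clarkson's inequality
$$\|(p-p')/2\|_r^r\le1-\|(p+p')/2\|_r^r,\qquad p,p'\in B_r,$$
because the midpoint of two points of a cap has norm at least $1-Cd$.

The critical exponent will be $\Gamma(q')$, where
$$\Gamma(Q)=\max_{0\le z\le1}\{(Q-\theta)z-(1-\theta)z^n\}.$$
The function $\Gamma$ is continuous, and $\Gamma(Q)\ge Q-1$. Put $Q_*=\theta+n(1-\theta)$. For $Q\ge Q_*$ one has $\Gamma(Q)=Q-1$. If $n\ge2$ and $\theta<Q<Q_*$, the maximum is attained in $(0,1)$, and
$$\Gamma(Q)=(n-1)(1-\theta)\left[\frac{Q-\theta}{n(1-\theta)}\right]^{n/(n-1)}>\max\{0,Q-1\}.$$

## 3. Absence of Singular Parts

Under linear growth, the derivatives of a minimizing sequence may converge to a measure with a singular part. The following fact of linear algebra is what rules this out. We write $T_k=\exp(k^3)$.

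**Proposition 2.** *Let $Q\ge1$, $\gamma>0$ and $|e|=1$. Suppose that vectors $\xi_j,u_k\in R^n$ $(j,k\ge1)$ satisfy*
$$|\xi_j\cdot e|\le C/T_j,\qquad|\xi_j|\le CT_j^{-\theta},\qquad|u_k|\le CT_k^Q,\tag{3}$$
$$|\xi_j\cdot u_k|\le CT_k^Q/T_j\qquad\text{for }j<k,\tag{4}$$
$$\max_{k\le j\le K}|\xi_j\cdot u_k|\ge T_K^\gamma\qquad\text{for all large }K.\tag{5}$$
*Then $\gamma\le\Gamma(Q)$.*

*Proof.* We select a square submatrix of $(\xi_j\cdot u_k)$, delete the entries governed by (4), and estimate the resulting determinant in two ways.

*Selection.* Let $\pi_j=\max_{k\le j}|\xi_j\cdot u_k|$. Let $J$ be the set of $j$ for which $\pi_j$ is positive and exceeds all its predecessors. By (5), $J$ is infinite. If $j^+$ denotes the successor of $j$ in $J$, then $\pi_j\ge T_{j^+-1}^\gamma$ for large $j\in J$.

For $j\in J$, choose $\kappa(j)$ to maximize $25^{-jk}|\xi_j\cdot u_k|$ over $k\le j$. Then
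$$\log|\xi_j\cdot u_{\kappa(j)}|\ge\log\pi_j-j^2\log25\ge(\gamma-o(1))(j^+)^3 .$$
Since the $\xi_j$ are bounded, $\kappa(j)\to\infty$.

Starting from $j_0=0$, let $j_{i+1}$ be the largest minimizer of $\kappa$ on $\{j\in J\mid j>j_i\}$. Put $k_i=\kappa(j_i)$ for $i\ge1$. Both sequences increase strictly, and
$$k_i\le j_i,\qquad k_{i+1}\le\kappa(j_i^+)\le j_i^+ .$$
Define the $N\times N$ matrix $X$ and the number $S_N$ by
$$X_{ii'}=(T_{k_i}\xi_{j_i})\cdot(T_{k_{i'}}^{-Q}u_{k_{i'}}),\qquad S_N=\sum_{i\le N}k_i^3 .$$
The preceding estimates give
$$\sum_{i\le N}\log|X_{ii}|\ge(\gamma-o(1))S_{N+1}+(1-Q)S_N.\tag{6}$$
Write $X=Y+Z$, where $Y$ retains the entries with $k_{i'}\le j_i$ and $Z$ retains the others.

*Lower estimate.* Put $c_1=0$ and $c_{i+1}-c_i=(j_i+\tfrac12)(k_{i+1}-k_i)$. After rescaling rows and columns, $\det Y/\prod X_{ii}$ is the determinant of the matrix
$$M_{ii'}=25^{\,c_i-c_{i'}}\,\frac{\xi_{j_i}\cdot u_{k_{i'}}}{\xi_{j_i}\cdot u_{k_i}}\quad\text{if }k_{i'}\le j_i,\qquad M_{ii'}=0\quad\text{otherwise}.$$
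By the choice of $\kappa(j_i)$, the fraction has modulus at most $25^{\,j_i(k_{i'}-k_i)}$. Moreover,
$$c_{i'}-c_i\ge(j_i+\tfrac12)(k_{i'}-k_i)\ \text{ if }i'>i,\qquad c_i-c_{i'}\le(j_i-\tfrac12)(k_i-k_{i'})\ \text{ if }i'<i.$$
Thus $M_{ii}=1$ and $|M_{ii'}|\le5^{-|i-i'|}$. By Gershgorin's theorem, every eigenvalue of $M$ lies within $\frac12$ of $1$. Hence
$$|\det Y|\ge2^{-N}\prod_{i\le N}|X_{ii}|.\tag{7}$$

*Upper estimate.* The entries of $Z$ are bounded, by (4) and $k_i\le j_i$.

A minor of $X$ is the inner product of an exterior product of vectors $T_{k_i}\xi_{j_i}$ with an exterior product of bounded vectors. It vanishes if its order exceeds $n$. By (3), $T_{k_i}\xi_{j_i}$ is a bounded multiple of $e$ plus a vector in $e^\perp$ of length at most $CT_{k_i}^{1-\theta}$. A nonzero exterior product contains at most $n-1$ vectors from $e^\perp$. So for $N\ge n$, every minor of $X$ has modulus at most
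$$C\exp\{(1-\theta)(S_N-S_{N-n+1})\}.$$

Now $\det(X-Z)$ is a signed sum of at most $4^N$ products of a minor of $X$ and the complementary minor of $Z$. Therefore
$$|\det Y|\le C^NN!\,\exp\{(1-\theta)(S_N-S_{N-n+1})\}.\tag{8}$$

*Conclusion.* Since $S_N\ge N^3$, the estimates (6), (7) and (8) yield
$$(\gamma-o(1))S_{N+1}\le(Q-\theta)S_N-(1-\theta)S_{N-n+1}.$$
Let $z=\liminf S_N/S_{N+1}\in[0,1]$. Then $\liminf S_{N-n+1}/S_{N+1}\ge z^n$. Divide by $S_{N+1}$ and pass to a subsequence on which $S_N/S_{N+1}\to z$. This gives $\gamma\le(Q-\theta)z-(1-\theta)z^n\le\Gamma(Q)$. ∎

For an $R^n$-valued measure $\mu$ on $[0,1]$, write $\mu=v\,dt+\nu\,\mu_s$, where $\mu_s\ge0$ is singular and $|\nu|=1$. Set
$$F(\mu,I)=\int_If(v)\,dt+\int_I\sigma(\nu)\,d\mu_s .$$
Dyadic intervals are taken to be half-open, except that those ending at $1$ are closed.

**Proposition 3.** *Let $1<q\le\infty$, let $P$ have cap exponent $\theta$, and let $h$ be a barrier of order $\gamma>\Gamma(q')$. Suppose that, for some nonnegative $\phi\in\mathscr L^q$,*
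$$F(\mu,I)\le|I|\,f(\mu(I)/|I|)+\int_I\phi\,dt\qquad\text{for every dyadic interval }I.\tag{9}$$
*Then $\mu_s=0$.*

*Proof.* Suppose $\mu_s\ne0$. Choose $q'<Q_1<Q$ with $\Gamma(Q)<\gamma$.

For each dyadic $I$, let $a_I$ be the mean of $v$ on $I$, and choose $p_I\in\partial f(\mu(I)/|I|)\subset P$. Since $|I|f(\mu(I)/|I|)=p_I\cdot\mu(I)-|I|h(p_I)$, inequality (9) reads
$$\int_ID(v,p_I)\,dt+\int_I[\sigma(\nu)-p_I\cdot\nu]\,d\mu_s\le\int_I\phi\,dt.\tag{10}$$
Both integrands on the left are nonnegative.

We use the Calderón–Zygmund stopping time. For $k\ge0$ put $R_k=|\mu|([0,1])\,T_k^{Q_1}$. Let $\mathscr I_k$ consist of the maximal dyadic intervals with $|\mu|(I)>R_k|I|$, and let $\Omega_k$ be their union. Then
$$|\Omega_k|\le T_k^{-Q_1},\qquad|\mu|(I)\le2R_k|I|\quad\text{for }I\in\mathscr I_k .$$
Each $\Omega_k$ carries $\mu_s$, because the dyadic averages of $|\mu|$ are unbounded at $\mu_s$-almost every point. For $j\le k$, each member of $\mathscr I_k$ lies in a member of $\mathscr I_j$.

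On $I\in\mathscr I_k$ set $a_k(t)=a_I$ and $p_k(t)=p_I$. Summing (10) over $\mathscr I_j$ and applying Hölder's inequality, we get
$$\int_{\Omega_j}D(v,p_j)\,dt+\int[\sigma(\nu)-p_j\cdot\nu]\,d\mu_s\le CT_j^{-Q_1/q'} .$$
For $j\le k$, Jensen's inequality on the members of $\mathscr I_k$ then gives
$$\int D(a_k,p_j)\,d\mu_s\le2R_k\int_{\Omega_k}D(v,p_j)\,dt\le CT_k^{Q_1}T_j^{-Q_1/q'} .$$
It follows that the nonnegative function
$$\sum_j\frac{T_j^{Q_1/q'}}{(j+1)^2}[\sigma(\nu)-p_j\cdot\nu]+\sum_k\sum_{j\le k}\frac{T_j^{Q_1/q'}}{(k+1)^3\,T_k^{Q_1}}D(a_k,p_j)$$
is $\mu_s$-summable.

Fix a point $t\in\bigcap\Omega_k$ where this function is finite. Put $e=\nu(t)$ and drop $t$ from the notation. Since $q'<Q_1<Q$, we obtain, for $0\le j\le k$,
$$\sigma(e)-p_j\cdot e\le C/T_{j+1},\qquad D(a_k,p_j)\le CT_k^Q/T_{j+1},\qquad|a_k|\le CT_k^Q.\tag{11}$$

Define $\xi_j=p_j-p_{j-1}$, $u_1=a_1$, and $u_k=a_k-a_{k-1}$ for $k\ge2$. The points $p_{j-1}$ and $p_j$ lie in a cap of depth $C/T_j$ in the direction $e$, so (3) holds. For $1\le j\le k$,
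$$|\xi_j\cdot a_k-h(p_j)+h(p_{j-1})|=|D(a_k,p_{j-1})-D(a_k,p_j)|\le CT_k^Q/T_j.\tag{12}$$
Applying (12) with $k$ and with $k-1$ gives (4).

Finally, $\delta(p_K)\le C/T_K$ by (11). The barrier condition and (12) with $k=j$ therefore give
$$cT_K^\gamma-C\le h(p_K)\le h(p_0)+K^2\max_{k\le j\le K}|\xi_j\cdot u_k|+CKT_K^{Q-1}.$$
Because $0<Q-1\le\Gamma(Q)<\gamma$, condition (5) holds with an exponent strictly between $\Gamma(Q)$ and $\gamma$. This contradicts Proposition 2. ∎

## 4. Existence of Solutions

Three standard results will be used.

(a) *Semicontinuity on measures* [13, Theorem 2.34]. If $v_j\,dt\to\mu$ weak\* on $[0,1]$, then $\liminf\int_If(v_j)\,dt\ge F(\mu,I)$ for every relatively open interval $I$. The same is true with $\sigma$ in place of $f$.

(b) *Ioffe's theorem* [13, Theorem 5.8]. Suppose that $x_j\to x$ strongly and $w_j\to w$ weakly in $\mathscr L^1$. Suppose also that the $x_j$ take values in a closed ball over which $L$ has a summable minorant depending only on $t$. Then $\liminf\int L(t,x_j,w_j)\,dt\ge\int L(t,x,w)\,dt$.

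(c) *The decomposition lemma* [14, Chapter 2]. A bounded sequence in $\mathscr L^1$ has a subsequence $(v_j)$ for which there are sets $E_j$, with $|E_j|\to0$, such that $v_j(1-\chi_{E_j})$ converges weakly in $\mathscr L^1$.

**Existence Theorem.** *Let $1<q\le\infty$, and let $P$ be a bounded open convex set with cap exponent $\theta$. Suppose that $H$ is within $\mathscr L^q$ of a barrier on $P$ of order $\gamma>\Gamma(q')$. Then every uniformly bounded minimizing sequence for $\Phi$ has a subsequence that converges, uniformly and weakly in $\mathscr A$, to an arc minimizing $\Phi$.*

*In particular, $\Phi$ attains its minimum if in addition $0\in P$, one function $\phi$ serves in (1) for all $x$, and $l(a,b)\ge l_0(a)$, where $l_0$ is bounded below and tends to $+\infty$ with $|a|$.*

*Proof.* Replacing $L$ by $L-p_0\cdot v$ and $l(a,b)$ by $l(a,b)+p_0\cdot(b-a)$ leaves $\Phi$ unchanged. We may thus assume $0\in P$. Then $h$ is bounded on $(1-\varepsilon)P$ for $0<\varepsilon<1$, so
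$$\sigma(v)\ge c|v|,\qquad f(v)\ge(1-\varepsilon)\sigma(v)-C_\varepsilon.\tag{13}$$
Under the additional hypotheses of the last assertion, (1) and (13) make every minimizing sequence uniformly bounded. It therefore suffices to prove the first assertion.

Let $(x_j)$ be a minimizing sequence with values in a closed ball $S$, and take $\phi$ as in (1). By (1) and (13), $\inf\Phi$ is finite and $(\dot x_j)$ is bounded in $\mathscr L^1$. Pass to a subsequence such that $x_j(0)\to x_0$, and such that $\dot x_j\,dt\to\mu$ and $|\dot x_j|\,dt\to\lambda$ weak\* on $[0,1]$.

Let $I$ be a relatively open interval whose relative boundary is $\lambda$-null. Replacing $x_j$ on $I$ by its chord gives an arc in $S$ with the same endpoints. Hence
$$\int_If(\dot x_j)\,dt\le|I|\,f\Big(\frac1{|I|}\int_I\dot x_j\,dt\Big)+2\int_I\phi\,dt+\Phi(x_j)-\inf\Phi .$$
By (a), the inequality in (9) holds on $I$ with $2\phi$ in place of $\phi$. The characteristic function of any dyadic interval is a pointwise limit of those of such intervals, so (9) holds in full.

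Proposition 3 now gives $\mu=v\,dt$. Put $x(t)=x_0+\int_0^tv$. Then $x_j(t)\to x(t)$ at $t=0$, at $t=1$, and at every $t$ that is not an atom of $\lambda$.

Apply (c) to write $\dot x_j=w_j+\tilde w_j$ along a further subsequence, where $\tilde w_j=\dot x_j\chi_{E_j}$ and $w_j\to w$ weakly in $\mathscr L^1$. We may assume that $\int\sigma(\tilde w_j)\,dt$ has a limit $\beta$. By (a), $\beta\ge\int\sigma(v-w)\,dt$. Since $|E_j|\to0$, (1) and (13) give
$$\int L(t,x_j,\dot x_j)\,dt\ge\int L(t,x_j,w_j)\,dt+\int\sigma(\tilde w_j)\,dt-o(1).$$

Every subgradient of the finite convex function $L(t,x,\cdot)$ lies in the open set $P$. Consequently
$$L(t,x,v)\le L(t,x,w)+\sigma(v-w),$$
with strict inequality unless $v=w$. Combining these facts with (b), we obtain
$$\begin{aligned}\inf\Phi&\ge l(x(0),x(1))+\int L(t,x,w)\,dt+\beta\\&\ge l(x(0),x(1))+\int[L(t,x,w)+\sigma(v-w)]\,dt\ \ge\ \Phi(x).\end{aligned}$$

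Thus $x$ is a solution and equality holds throughout. It follows that $w=v$ almost everywhere and $\beta=0$. By (13), $\tilde w_j\to0$ in $\mathscr L^1$. Hence $x_j\to x$ weakly in $\mathscr A$, and therefore uniformly. ∎

*Remark.* If $h$ also satisfies $h\le C\delta^{-\gamma}$ on $P$, then $\gamma>q'-1$ suffices in every dimension. Indeed, assume $0\in P$ and derive (11) with $q'<Q<\gamma+1$. For a large constant $\Lambda$ and all large $k$, the point $\tilde p_k=(1-\Lambda\delta(p_k))p_k$ satisfies $h(\tilde p_k)\le h(p_k)/2$. The inequality $D(a_k,\tilde p_k)\ge0$ and (11) then give $h(p_k)\le CT_k^{Q-1}$, which contradicts the barrier condition. The dependence on dimension thus comes from barriers that grow irregularly.

## 5. Nonexistence of Solutions

In this section $P=B_r$ with $2\le r\le\infty$, $\theta=1/r$, and $e$ is the last coordinate vector. Given $Q>0$, put $s=1/Q$ and
$$\omega(t)=(2+\log(1/t))^{-2},\qquad\phi(t)=t^{s-1}\omega(t),\qquad d(t)=t^s\omega(t),$$
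all three being $0$ at $t=0$. On $(0,1]$ we have $0\le t\dot\omega\le\omega$. So $\omega$ increases, $\omega(t)/t$ decreases, and $s\phi\le\dot d\le(s+1)\phi$. Also, $\omega(t)/t$ is summable.

We first construct the velocity and the costate of an arc that will jump at $t=0$.

**Proposition 4.** *Suppose that either*

(i) *$n\ge2$, $\theta<Q<Q_*$ and $\gamma=\Gamma(Q)$, or*

(ii) *$0<\gamma<Q-1$.*

*Then there are a barrier $h$ of order $\gamma$ on $P$, a summable function $a$ and an arc $p\in\mathscr A$, with $p(0)=e$ and $p\cdot e=1-d$, such that*
$$|a(t)|+|\dot p(t)|\le C\omega(t)/t,\qquad D(a(t),p(t))=0\qquad\text{for almost every }t,\tag{14}$$
$$\int_\alpha^\beta D(a(t),p(\beta))\,dt\le C\int_\alpha^\beta\phi\,dt\qquad\text{for }0\le\alpha<\beta\le1.\tag{15}$$

*Proof.* Here subscripts on $a$ and $p$ denote coordinates. Set $a_n(t)=\omega(t)/t$ and $p_n=1-d$. In case (ii), let the other coordinates vanish.

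In case (i), let $m=n-1$, let $z\in(0,1)$ attain the maximum defining $\Gamma(Q)$, and put
$$\rho_i=z^{-i}-i^2,\qquad t_i=\exp(-\rho_i).$$
Fix $i_0$ so that $t_i\le\frac12$ and $t_{i+1}\le t_i/4$ for $i\ge i_0-m$. For $i\ge i_0$ and a small $\varepsilon>0$, let
$$b_i=t_{i-m}^{\,s(1-\theta)}/t_i,\qquad\eta_i=\varepsilon\,\omega(t_i)\,t_i^{s\theta}.$$
The first $m$ coordinates move in turn. For $1\le k\le m$, define
$$a_k=\sum_{i\equiv k}b_i\,\chi_{(0,2t_i]},\qquad\dot p_k=-\sum_{i\equiv k}\frac{\eta_i}{t_i}\,\chi_{[t_i,2t_i]},\qquad p_k(0)=0,$$
where the sums run over $i\ge i_0$ congruent to $k$ modulo $m$.

In both cases, every coordinate of $a$ is nonnegative and nonincreasing, and every coordinate of $p$ is nonincreasing.

*Size and position.* Since $\rho_{i-m}/\rho_i\to z^m$, we have $b_i\le Ct_i^{\lambda-1}$ for some $\lambda\in(0,1)$. Hence $a_k(t)\le Ct^{\lambda-1}$ for $k<n$, and $a(t)/a_n(t)\to e$ as $t\to0$. Together with $\eta_i\le\varepsilon\omega(t_i)$, this gives the bound in (14).

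Since $\omega(t_{i+1})/\omega(t_i)\to z^2<1$, we also have
$$|p_k(t)|\le\sum_{t_i<t}\eta_i\le C\varepsilon\,\omega(t)t^{s\theta}\qquad(k<n),$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$ this gives $\|p(t)\|_r^r\le1-d(t)/2$ when $r<\infty$, and $|p_k(t)|\le\frac12$ for $k<n$ when $r=\infty$. In every case,
$$p(t)\in P\quad\text{and}\quad\delta(p(t))\ge c\,d(t)\qquad\text{for }t>0.\tag{16}$$

*Growth.* Let $E(t)=1-\int_t^1a\cdot\dot p\,du\ge1$. We claim that
$$E(t)\ge c\,d(t)^{-\gamma}.\tag{17}$$
Only small $t$ need be considered. In case (ii),
$$E(t)\ge\int_t^{2t}a_n\dot d\,du\ge c\,t^{s-1}\omega(t)^2,$$
and (17) follows from $s\gamma<1-s$.

In case (i), for $t_{i+1}\le t\le t_i$ we have $E(t)\ge b_i\eta_i$. Therefore
$$\log[E(t)d(t)^\gamma]\ge s[(Q-\theta)\rho_i-(1-\theta)\rho_{i-m}-\gamma\rho_{i+1}]-O(i).$$
The exponential terms in the bracket cancel, because $\gamma=(Q-\theta)z-(1-\theta)z^n$. What remains is $s(\gamma-Q+1)i^2-O(i)$. This tends to $+\infty$, since $\Gamma(Q)>Q-1$, and (17) is proved.

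*The barrier.* For $0<t\le1$, consider the affine function $A_t(y)=E(t)+a(t)\cdot(y-p(t))$. By the monotonicity of the coordinates,
$$E(\beta)-A_t(p(\beta))=\int_t^\beta(a(u)-a(t))\cdot\dot p(u)\,du\ge0\qquad\text{for all }t,\beta\in(0,1].\tag{18}$$

Dominated convergence gives $E(t)/a_n(t)\to0$ as $t\to0$. So for $y\in P$ we have $A_t(y)/a_n(t)\to y\cdot e-1<0$, and $\sup_tA_t(y)$ is finite. Define
$$h(y)=\max\Big\{\sup_tA_t(y),\ c_0\,\delta(y)^{-\gamma}\Big\}\quad\text{on }P,\qquad h=+\infty\quad\text{elsewhere}.$$
Since $\delta$ is concave, $h$ is convex, and it is a barrier of order $\gamma$.

For small $c_0>0$, (16), (17) and (18) show that $h(p(t))=E(t)$. Thus $A_t$ supports $h$ at $p(t)$, which gives $D(a(t),p(t))=0$. It also shows that the quantity in (18) equals $D(a(t),p(\beta))$.

*Proof of (15).* By (18) and Fubini's theorem, the left side of (15) is at most
$$\int_\alpha^\beta\sum_{k=1}^n|\dot p_k(u)|\int_0^u[a_k(t)-a_k(u)]\,dt\,du .$$
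The term $k=n$ is at most $\dot d(u)\int_0^1a_n\le C\phi(u)$. A term with $k<n$ vanishes unless $u\in[t_i,2t_i]$ for some $i\equiv k$. In that event it equals
$$\frac{\eta_i}{t_i}\sum_{j\ge1}2t_{i+jm}b_{i+jm}\le C\,\frac{\eta_i}{t_i}\,t_i^{s(1-\theta)}\le C\phi(u).\qquad∎$$

**Nonexistence Theorem.** *Let $P=B_r$, $2\le r\le\infty$, $\theta=1/r$ and $1<q\le\infty$. Suppose that $0<\gamma<\Gamma(q')$, or that $\gamma=\Gamma(q')$ and $q'<Q_*$. Then there are a barrier $h$ of order $\gamma$ on $P$, with conjugate $f$, and a fixed endpoint problem with*
$$L(t,x,v)=f(v)+g(t,x),\qquad0\le g(t,x)\le K\phi(t),\qquad\phi\in\mathscr L^q,$$
*which has a finite infimum and a uniformly bounded minimizing sequence but no solution. The function $g$ is continuous for $t>0$. If $q=\infty$, it is continuous on all of $[0,1]\times R^n$.*

*Proof.* Take $Q=q'$. A barrier of a given order is also a barrier of every lower order. So Proposition 4 supplies $h$, $a$ and $p$, through case (i) if $Q<Q_*$ and case (ii) otherwise. For finite $q$ we have $\phi^q\le\omega(t)/t$, and for $q=\infty$ we have $\phi=\omega$. Thus $\phi\in\mathscr L^q$.

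With $K$ to be chosen, define
$$\bar x(t)=e+\int_0^ta\,du,\qquad g(t,x)=K\,\frac{\omega(t)}t\,\min\{t^s,|x-\bar x(t)|\},\qquad g(0,x)=0.\tag{19}$$
Then $g$ has the stated properties. Prescribe $x(0)=0$ and $x(1)=\bar x(1)$, and put $V=1+\int_0^1f(a)\,dt$.

The arcs $x_\tau(t)=\bar x(t)-\max\{0,1-t/\tau\}\,e$, for $0<\tau\le1$, are admissible and uniformly bounded. Since $\sigma(e)=1$, we have $f(a+e/\tau)\le f(a)+1/\tau$. Hence
$$\Phi(x_\tau)\le V+K\int_0^\tau\phi\,dt,$$
and the right side tends to $V$ as $\tau\to0$. It remains to prove that $\Phi(x)>V$ for every admissible arc $x$.

Let $y=x-\bar x$, so that $y(0)=-e$ and $y(1)=0$. The summable function
$$G=f(\dot x)-f(a)-\frac d{dt}(p\cdot y)$$
satisfies $\int_0^1G\,dt=\int_0^1f(\dot x)\,dt-V$. By the definition of $D$, for every $\beta\in(0,1]$,
$$f(\dot x(t))-f(a(t))\ge p(\beta)\cdot\dot y(t)-D(a(t),p(\beta)).\tag{20}$$

Let $U=\{t\in(0,1)\mid|y(t)|>t^s\}$. Almost everywhere outside $U$, (20) with $\beta=t$ and (14) give
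$$G\ge-\dot p\cdot y\ge-(C/K)\,g(t,x(t)).$$
On a component $(\alpha,\beta)$ of $U$, (20) and (15) give
$$\int_\alpha^\beta G\,dt\ge(p(\alpha)-p(\beta))\cdot y(\alpha)-C\int_\alpha^\beta\phi\,dt .$$
If $\alpha>0$, then $|y(\alpha)|=\alpha^s$, and the first term on the right is at least $-\int_\alpha^\beta|\dot p|\,t^s\,dt$. If $\alpha=0$, that term equals $-d(\beta)$. In either case it is at least $-C\int_\alpha^\beta\phi\,dt$.

On $U$ we have $g(t,x(t))=K\phi(t)$. Adding the estimates, we therefore find
$$\int_0^1G\,dt\ge-\frac{C_1}K\int_0^1g(t,x(t))\,dt,$$
where $C_1$ is independent of $x$ and $K$. Take $K=2C_1$. Then
$$\Phi(x)-V\ge\frac12\int_0^1g(t,x(t))\,dt>0,$$
because $U$ contains all sufficiently small $t>0$. ∎

For $n\ge2$ we have $Q_*>1$, so the two theorems settle the case of bounded perturbations for every order $\gamma$.

**Corollary 1.** *Let $n\ge2$, $2\le r\le\infty$ and $\gamma>0$. The following are equivalent.*

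(A) *Every problem that has a uniformly bounded minimizing sequence, and whose Hamiltonian is within $\mathscr L^\infty$ of a barrier of order $\gamma$ on $B_r$, has a solution.*

(B) $\ \gamma>(1-1/r)\,(n-1)\,n^{-n/(n-1)}$.

For example, consider convex functions $f$ on $R^2$ with $f(v)/|v|\to1$ at infinity, and let $0<\beta<1$. By (2), the condition $f(v)\le|v|-c|v|^\beta+C$ guarantees a solution of the fixed endpoint problem for $f(v)+g(t,x)$, for all bounded continuous $g$, exactly when $\beta>1/9$.

The same construction tests the Lipschitz hypothesis of the slow growth theory.

**Corollary 2.** *Let $n\ge2$ and $0<\alpha<1$. There are a finite convex function $f$, with $f(v)\ge c|v|-C$ and*
$$\sup_{p\in\partial f(v)}\{f(v)-p\cdot v\}\to-\infty\qquad\text{as }|v|\to\infty,\tag{21}$$
*and a bounded function $g\ge0$, Hölder continuous with exponent $\alpha$ on $[0,1]\times R^n$, such that some fixed endpoint problem for $f(v)+g(t,x)$ has no solution.*

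If $g$ were Lipschitz, a solution would exist by [5, Theorem 4.8].

*Proof.* Take $r=\infty$, $s=(1+\alpha)/(1-\alpha)$ and $Q=1/s$. Case (i) of Proposition 4 applies. Define $g$ by (19). The proof of nonexistence above used only the conclusions of that proposition, so it remains valid.

The lower bound on $f$ is (13). If $p\in\partial f(v)$, then $f(v)-p\cdot v=-h(p)$. As $|v|\to\infty$, such $p$ approach the boundary of $P$, because $\partial h$ is bounded on compact subsets of $P$. This proves (21).

We have $0\le g\le Kt^{s-1}$. By (14), $g$ has Lipschitz constant at most $C\tau^{-2}$ on $[\tau,1]\times R^n$. Given two points at distance $\Delta\le1$, put $\tau=\Delta^{1/(s+1)}\ge\Delta$. Either both have $t\ge\tau$ or both have $t\le2\tau$. The values of $g$ at the two points therefore differ by at most $C(\Delta\tau^{-2}+\tau^{s-1})=2C\Delta^\alpha$. ∎

*Remark.* On the balls $B_r$, $2\le r\le\infty$, the theorems decide every order $\gamma>0$ except the value $\gamma=q'-1$ when $q'\ge Q_*$. We leave that endpoint open. For other sets $P$ the Existence Theorem applies, but we do not claim that its exponent is always the best.
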